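# Integrality gaps of oblivious extended formulations for scheduling identical machines

Claude

*Autonomous unpublished manuscript*

**Abstract** Kurpisz et al. (Math Program 172:231–248, 2018) showed that two lift-and-project hierarchies fail to close the integrality gap of the configuration LP for makespan scheduling on identical machines, although the problem has an approximation scheme. We prove that every small linear program written down before the processing times are known fails as well. Take the configuration LP for $n$ jobs and $n/3$ machines, with $n$ large. Add any auxiliary variables and equations and at most $2^{n^{1/23}}$ inequalities, valid for all schedules and independent of the processing times. Then the integrality gap is at least $151/150$, on instances with twelve job sizes. We assume no symmetry and no bound on the coefficients, and the inequalities may be semidefinite constraints of order up to $n^{1/23}$. For semidefinite constraints of any polynomial order we obtain a weaker statement, which tolerates a small constant weight on overloaded machines. The main tool is a lifting theorem from Sherali–Adams to general linear programs that has no additive error. It also gives a $2^{n^{\Omega(1)}}$ lower bound on the size of monotone linear programs for an explicit function in P.

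**Keywords** Identical machine scheduling · Configuration LP · Extended formulations · Lifting theorems · Monotone linear programs

**Mathematics Subject Classification** 68Q17 · 68W25 · 90C05 · 90C22

## 1 Introduction

### Scheduling

An instance of $P||C_{\max}$ consists of $m$ identical machines and a set $J$ of $n$ jobs with processing times $p_j$. A schedule partitions $J$ into at most $m$ sets. The *load* of a set $C$ is $p(C)=\sum_{j\in C}p_j$, and the goal is to minimize the largest load, called the *makespan*. The problem is strongly NP-hard [7], but it has polynomial-time approximation schemes [1, 13].

**Assignment LP** For a target makespan $T$, this relaxation has variables $x_{ij}\ge0$, an equation $\sum_i x_{ij}=1$ for each job $j$, and an inequality $\sum_j p_jx_{ij}\le T$ for each machine $i$.

**Configuration LP** A stronger relaxation has one variable for each nonempty set $C\subseteq J$:

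$$
[\mathrm{clp}(T)]:\qquad \sum_C y_C\le m,\qquad \sum_{C\ni j}y_C=1\ \ (j\in J),\qquad y\ge 0,\qquad y_C=0\ \text{ if } p(C)>T .
$$

Its *machine-indexed form* has a variable $y_{iC}\ge 0$ for each machine $i$ and each set $C$ of load at most $T$, with equations $\sum_Cy_{iC}=1$ and $\sum_i\sum_{C\ni j}y_{iC}=1$.

**Integrality gap** The integrality gap of a relaxation is the supremum, over instances, of the optimal makespan divided by the least $T$ for which the relaxation is feasible.

### Hierarchies and extended formulations

**Oblivious relaxations** The processing times enter $\mathrm{clp}(T)$ only by deciding which variables are set to zero. The other constraints describe partitions of $J$, and they can be strengthened in advance.

**Definition 1** Let $n=3m$. An *oblivious relaxation* with $R$ *blocks* is a set

$$
Q=\{y:\ \text{there is } u \text{ with } (y,u)\in\mathcal A \text{ and } A_1(y,u)\succeq0,\dots,A_R(y,u)\succeq 0\}
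$$

that contains the incidence vector of every partition of $J$ into triples. Here $\mathcal A$ is an affine space and each $A_a$ is an affine map into real symmetric matrices. On an instance, $Q$ accepts the target $T$ if $Q\cap\mathrm{clp}(T)\neq\emptyset$.

A formulation that is valid for all schedules certainly contains these vectors. Blocks of order one give linear programs, and blocks of order two give second-order cone programs [3]. Variables and equations are not counted, and coefficients are arbitrary reals.

Large coefficients add real power. Suppose that $g\ge0$ is valid only for schedules that avoid a family $\mathcal F$ of configurations. Then $g+\Lambda\sum_{C\in\mathcal F}y_C\ge0$ is valid for all schedules once $\Lambda$ is large. It turns into $g\ge 0$ on every instance in which all of $\mathcal F$ is overloaded.

**Positive results** Verdugo, Verschae and Wiese [24] add inequalities to the assignment LP that order the machines by the job sizes they receive. A constant number of Sherali–Adams (SA) rounds then gives gap $1+\varepsilon$. They take this as evidence that symmetry is the main obstacle for hierarchies. Their inequalities depend on the processing times.

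**Negative results** Kurpisz, Mastrolilli, Mathieu, Mömke, Verdugo and Wiese [16] consider the configuration LP in which configurations are multisets of sizes. They prove that a gap of $1024/1023$ survives $\Omega(n)$ rounds of SA and of the semidefinite Lovász–Schrijver hierarchy, and they ask about other starting relaxations, such as the one above. Their bound was extended to the Lasserre hierarchy in [24]. Tiwary, Verdugo and Wiese [23] prove exponential lower bounds for describing scheduling polytopes exactly, which does not limit how well the makespan can be estimated.

For constraint satisfaction problems, hierarchy lower bounds lift to all small linear programs [5, 15] and semidefinite programs [17]. These theorems lose an additive error. In our setting they can produce a point of $Q$ with little weight on overloaded configurations, whereas an integrality gap needs weight exactly zero. The same difficulty appears in the open problems of Oliveira and Pudlák [19] and Hrubeš [14] on monotone linear programs.

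### Our results

The question behind [16] is whether a generic convex relaxation can match the approximation schemes. We give a negative answer for all oblivious linear programs of size up to $2^{n^{1/23}}$. Call an instance *hard* if it has $n$ jobs, $n/3$ machines, processing times in

$$\{38,41,44,46,48,49,50,51,52,56,59,68\},$$

and optimal makespan at least $151$.

**Theorem 1** *Let $n$ be a sufficiently large multiple of three.*

*(i) For every oblivious relaxation $Q$ with at most $2^{n^{1/23}}$ blocks, each of order at most $n^{1/23}$, there is a hard instance with $Q\cap \mathrm{clp}(150)\ne\emptyset$. Hence the integrality gap is at least $151/150$.*

*(ii) There is a hard instance for which the machine-indexed form of $\mathrm{clp}(150)$ stays feasible after $\Omega(n)$ rounds of the Lasserre hierarchy.*

*(iii) Let $c,\delta>0$ and let $n$ be large in terms of $c$ and $\delta$. For every oblivious relaxation $Q$ with one block of order at most $n^c$, there are a hard instance and $y\in Q\cap\mathrm{clp}(\infty)$ with $\sum_{C:\,p(C)>150}y_C\le\delta$.*

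Part (i) is the main result. Parts (ii) and (iii) follow from the same instances and known tools. Part (i) implies that removing the machine symmetry is not enough for the result of [24]: the added inequalities must also use the processing times.

**Corollary 1** *For $n=3m$ large, add to the assignment LP at most $2^{n^{1/24}}$ linear inequalities in the $x_{ij}$ that do not depend on the processing times. Suppose that every partition into triples satisfies them under some numbering of the machines. Then the integrality gap after $\lfloor n^{1/24}\rfloor$ rounds of SA is at least $151/150$.*

An example is $x_{ij}\le\sum_{j'<j}x_{i-1,j'}$ for $i\ge2$, which leaves exactly one numbering of each partition.

We derive part (i) from a lifting theorem without error (Theorem 2 in Sect. 3), which is not specific to scheduling. Sect. 2 gives the properties of the instances, and Sect. 4 proves parts (ii) and (iii). Sect. 5 contains the lower bound for monotone linear programs.

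### The hard instances

We write each processing time as $50$ plus a *weight* from

$$\Gamma=\{-12,-9,-6,-4,-2,-1,0,1,2,6,9,18\}.$$

The *core weights* are $(18,-12,-6,6,-2,-4)$ and the *bundle weights* are $\beta=(-9,1,2,6,0,0)$. Both lists sum to zero. A core splits into two triples of weight zero. A core together with two bundles splits into six:

$$(-9,-9,18),\ (1,1,-2),\ (2,2,-4),\ (6,6,-12),\ (6,-6,0),\ (0,0,0).$$

A bundle plays the role that one copy of the Petersen graph has in [16]: bundles can be scheduled only in pairs.

Let $\ell\equiv3\pmod 6$ be large. Let $G=(V,E)$ be a cubic graph with $E=[\ell]$ in which $|\partial S|\ge\kappa|S|$ whenever $|S|\le |V|/2$. Here $\partial S$ is the set of edges leaving $S$, and $\kappa>0$ is an absolute constant. Such graphs exist by [4]. Fix a head and a tail for every edge. We say that the sign $+1$ *points to* the head and $-1$ to the tail.

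Let $N\ge1$. The job set depends only on $G$ and $N$. It uses the rings of the classical reduction to three-dimensional matching [7].

- A *site* is a pair $(v,a)$ with $v\in V$ and $a\in[N]^{\partial v}$. It has a *core* of six jobs and, for each $e\in\partial v$, an *$e$-bundle* of six jobs.
- There is a *ring* for each $(e,j,i)\in[\ell]\times[N]\times[6]$. Consider the $2N^2$ sites at the ends of $e$ that have $a_e=j$. List the $i$th jobs of their $e$-bundles as $b_1,\dots,b_{2N^2}$, with the sites of the tail in the odd positions. Add new jobs $g_1,\dots,g_{2N^2}$, and put $\Delta_t=\{g_t,b_t,g_{t+1}\}$, with cyclic indices.

This gives $28\ell N^3$ jobs. To reach a larger multiple of three we add padding jobs, grouped into fixed triples.

**Schedules** Each matrix $\xi\in X:=\{\pm1\}^{\ell\times N}$ defines a partition into triples. In ring $(e,j,i)$ take the $\Delta_t$ with $t$ odd if $\xi_{ej}=1$, and those with $t$ even otherwise. The $e$-bundle of site $(v,a)$ is then left over exactly when $\xi_{e,a_e}$ points to $v$.

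At each site, split the core and the leftover bundles into triples by a rule that depends only on $v$ and on which bundles are left. If none or two are left, use the splittings above. Let $y(\xi)$ be the incidence vector of the resulting partition.

**Processing times** Each *selection* $s\in[N]^\ell$ defines an instance $I_s$. A site $(v,a)$ is *active* if $a$ agrees with $s$ on $\partial v$. Cores and bundles of active sites get the core and bundle weights.

In ring $(e,s_e,i)$ exactly two jobs $b_t,b_{t'}$ belong to active sites, where $t<t'$ and $t'-t$ is odd. Give $g_{t+1},\dots,g_{t'}$ the alternating weights $-\beta_i,\beta_i,\dots,-\beta_i$. All other jobs get weight zero. Every triple $\Delta_t$ of every ring then has weight zero.

We write $\xi_s=(\xi_{e,s_e})_{e\in[\ell]}\in\{\pm1\}^\ell$ for the selected entries of $\xi$.

## 2 Properties of the hard instances

**Lemma 1** *The weights of $I_s$ sum to zero, and an odd number of jobs have weight $\pm9$. Every triple of weight zero contains an even number of such jobs. Consequently $I_s$ is hard.*

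*Proof* The odd members of $\Gamma$ are $\pm1$ and $\pm9$, and a triple of weight zero has none or two odd weights. If it had exactly one weight $\pm 9$, it would also have a weight $\pm1$. Its third weight would be $\pm8$ or $\pm10$, and these are not in $\Gamma$.

Fix any $\xi$ and remove the ring triples that it uses. The remaining jobs of nonzero weight lie in the active cores and in exactly one active bundle for each edge. So the total weight is zero, and the number of weights $\pm9$ has the parity of $\ell$, which is odd.

Suppose that a schedule has makespan at most $150$. Four jobs have load at least $152$, so each machine has exactly three. The total load is $150m$, so each triple has weight zero. This contradicts the parity. $\square$

For $z\in\{\pm1\}^\ell$, let $\sigma_v(z)=1$ if an even number of edges point to $v$, and $\sigma_v(z)=-1$ otherwise. With the notation $z_K=\prod_{e\in K}z_e$ we have $\sigma_v=\pm z_{\partial v}$. A *violation at $v$* is a function $q:\{\pm1\}^\ell\to\{0,1\}$ that depends only on the coordinates in $\partial v$ and vanishes where $\sigma_v=1$. The zero function is allowed.

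**Lemma 2** *If $C$ is not a triple of weight zero in $I_s$, then $y_C(\xi)=q(\xi_s)$ for some violation $q$.*

*Proof* Assume that $C$ occurs in some $y(\xi)$, since otherwise $q=0$ works. Ring triples, padding triples and triples inside inactive sites have weight zero. So $C$ lies in the active site of a vertex $v$. The splitting of that site depends only on the entries of $\xi_s$ on $\partial v$. When $\sigma_v(\xi_s)=1$, it consists of triples of weight zero. $\square$

The next lemma is Grigoriev's lower bound for parity constraints [12]. We include the proof for completeness.

**Lemma 3** *Let $k=\lfloor\kappa|V|/10\rfloor$. There is a linear functional $D$ on the functions $\{\pm1\}^\ell\to\mathbb R$ such that $D(1)=1$, $D(f^2)\ge0$ if $\deg f\le k$, and $D(qf)=0$ if $q$ is a violation and $\deg f\le 2k-3$.*

*Proof* Call $S\subseteq V$ small if $|S|<|V|/2$, and put $\sigma_S=\prod_{v\in S}\sigma_v=\pm z_{\partial S}$. Since $G$ is connected, distinct small sets have distinct boundaries. Set $D(\sigma_S)=1$ for small $S$, and $D(z_K)=0$ if $K$ is not the boundary of a small set. By expansion, a small set with $|\partial S|\le2k+3$ has $|S|<|V|/4$.

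Relate two sets of size at most $k$ if their symmetric difference is the boundary of a small set. By the last remark this is an equivalence relation. In the class of $K_0$ write $z_K=\epsilon_Kz_{K_0}\sigma_{S_K}$, with $\epsilon_K=\pm1$ and $|S_K|<|V|/4$. Then $D(z_Kz_{K'})=\epsilon_K\epsilon_{K'}$ within a class, and $D(z_Kz_{K'})=0$ across classes. Hence $D(f^2)\ge0$.

Let $|K|\le2k$. If one of $z_K$ and $\sigma_vz_K$ equals $\pm\sigma_S$ with $S$ small, then the other equals $\pm\sigma_{S\triangle\{v\}}$ with the same sign, and $S\triangle\{v\}$ is small. Otherwise $D$ vanishes on both. So $D((1-\sigma_v)z_K)=0$. Finally, a violation at $v$ satisfies $q=q(1-\sigma_v)/2$. $\square$

## 3 Integrality gap for oblivious relaxations (Theorem 1(i))

**Definition 2** A *$t$-junta* is a function on $\{\pm1\}^\ell$ that depends on at most $t$ coordinates. An *SA functional of degree $t$* is a linear functional $D$ with $D(1)=1$ that is nonnegative on all nonnegative $t$-juntas.

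A nonnegative $k$-junta is the square of a $k$-junta, so the functional of Lemma 3 is an SA functional of degree $k$. We apply functionals to matrices entrywise.

**Theorem 2** *Let $\ell$ be sufficiently large, $N=\ell^7$ and $X=\{\pm1\}^{\ell\times N}$. Let $d$ be an integer with $1\le d\le\ell/8$, and let $D$ be an SA functional of degree $8d$. Let $A_1,\dots,A_R$, with $R\le\ell^d$, be arbitrary maps from $X$ to positive semidefinite matrices, each of a fixed order at most $\ell$. Then there are a selection $s\in[N]^\ell$ and a linear functional $L$ on the functions $X\to\mathbb R$ such that*

*(a) $L(1)=1$;*

*(b) $L(A_a)\succeq0$ for every $a\in[R]$;*

*(c) $L(q(\xi_s))=0$ for every nonnegative $d$-junta $q$ with $D(q)=0$.*

The proof is in Sect. 3.1. We first draw the consequences for scheduling.

*Proof of Theorem 1(i)* Take the largest $\ell\equiv3\pmod6$ with $28\ell^{22}\le n$, and build the job set with $N=\ell^7$. Let $D$ and $k$ be as in Lemma 3, and let $d=\lfloor k/8\rfloor$. Both $\ell$ and $d$ are $\Theta(n^{1/22})$. For large $n$ we thus have $d\ge3$, $\ell\ge n^{1/23}$ and $\ell^d\ge2^{n^{1/23}}+n^3$.

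For each $\xi$ choose $u(\xi)$ witnessing $y(\xi)\in Q$. Apply Theorem 2 to the maps $\xi\mapsto A_a(y(\xi),u(\xi))$ together with the scalar maps $\xi\mapsto y_C(\xi)$ for all triples $C$. Put $y^*=L(y(\xi))$ and $u^*=L(u(\xi))$.

By (a), $L$ commutes with affine maps. So $(y^*,u^*)\in\mathcal A$, each job is covered exactly once by $y^*$, and $\sum_Cy^*_C=m$. By (b), $y^*\in Q$ and $y^*\ge0$. By (c) and Lemmas 2 and 3, $y^*$ is supported on triples of weight zero in $I_s$. These have load $150$, so $y^*\in\mathrm{clp}(150)$. The instance $I_s$ is hard by Lemma 1. $\square$

*Proof of Corollary 1* Let $r=\lfloor n^{1/24}\rfloor$. Let $\Omega$ be the set of assignments with three jobs on each machine that satisfy the added inequalities. Let $Y_{iC}:\Omega\to\{0,1\}$ indicate that machine $i$ receives the triple $C$.

We define $Q$ using as auxiliary variables a linear functional $\lambda$ on $\mathbb R^\Omega$, with $\lambda(1)=1$ and $y_C=\sum_i\lambda(Y_{iC})$. We require $\lambda(Pg)\ge0$ whenever $P$ is a product of at most $r+1$ indicators $Y_{iC}$ and $g$ is $1$ or the slack of an added inequality. This is an oblivious relaxation with at most $2^{n^{1/23}}$ linear inequalities. Take the instance and the point given by Theorem 1(i).

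If $p(C)>150$, then $\lambda(Y_{iC})=0$. For a product $P$ of at most $r$ indicators, $1-P$ is a sum of such products. Hence $0\le\lambda(PY_{iC})\le\lambda(Y_{iC})=0$.

On $\Omega$, both $x_{ij}$ and $1-x_{ij}$ are sums of indicators, $\sum_ix_{ij}=1$, and

$$150-\sum_jp_jx_{ij}=\sum_C(150-p(C))\,Y_{iC}.$$

So $\lambda$ satisfies every constraint multiplied by at most $r$ factors $x_{ij}$ or $1-x_{ij}$. It is therefore a solution of $r$ rounds of SA for $T=150$. $\square$

### 3.1 Lifting without error

The natural candidate for $L(f)$ is $D$ applied to $z\mapsto\mathbb E[f\mid\xi_s=z]$, for a random $s$. We modify it in three steps.

1. We reweight $X$ so that every relevant function is either zero or well spread, whatever its magnitude. The tool is the radial isotropic position of Barthe [2] and Forster [6].
2. For a random $s$, we split each $A_a$ by a shallow decision tree into pieces that are almost independent of the unqueried entries of $\xi_s$. This follows the junta approximations of [5, 10, 15]. Because of the first step, no piece has to be discarded.
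3. We perturb the measure so that all Fourier coefficients of high degree in $\xi_s$ become exactly zero. A dimension count shows that the perturbation is small. The count is in the spirit of Smolensky [22] and of the rank method for span programs [20, 21].

Expectations are over uniform $\xi\in X$. A *partial selection* is a set $U\subseteq[\ell]\times[N]$ with at most one element in each row, and $\chi_U=\prod_{(e,j)\in U}\xi_{ej}$. For $K\subseteq[\ell]$ let $s_K=\{(e,s_e):e\in K\}$. We identify $s$ with $s_{[\ell]}$.

Let $A_0=1$, a matrix of order one. Let $\mathcal W$ be the span of the functions $g\chi_U$, where $g$ is an entry of one of $A_0,\dots,A_R$ and $U$ is a partial selection of size at most $d$. Then

$$\dim\mathcal W\le(1+\ell^{d+2})(\ell N+1)^d\le W:=\ell^{13d}.$$

**Lemma 4** *There is a function $\omega:X\to[0,\infty)$, not identically zero, with $\|\omega f\|_\infty\le W\,\mathbb E|\omega f|$ for all $f\in\mathcal W$.*

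*Proof* Let $v(\xi)$ be the vector of values of a basis of $\mathcal W$ at $\xi$. It is nonzero because $1\in\mathcal W$. For a subspace $F$ let $\mu(F)=\Pr[v(\xi)\in F]$. Among the nonzero subspaces that maximize $\mu(F)/\dim F$, choose $F_0$ of least dimension $r$. Then $\mu(F_0)/r\ge1/W$, and every nonzero proper subspace $F$ of $F_0$ satisfies

$$\nu(F):=\mu(F)/\mu(F_0)<\dim F/r. \tag{1}$$

We claim that $\Psi(P)=\mathbb E[\,\ln|Pv|\mid v\in F_0]$ attains its minimum over the linear maps $P$ of $F_0$ with determinant one. Take a minimizing sequence, and write $\lambda_1\ge\dots\ge\lambda_r$ for the singular values of its terms. After passing to a subsequence, the right singular vectors converge to an orthonormal basis $e_1,\dots,e_r$.

Let $F_j=\mathrm{span}(e_{j+1},\dots,e_r)$. If $v\in F_{j-1}\setminus F_j$, then $\langle v,e_j\rangle\neq0$, so $\ln|Pv|\ge\ln\lambda_j-O(1)$ along the sequence. Using $\sum_j\ln\lambda_j=0$ and summation by parts,

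$$\Psi(P)\ge\sum_{j=1}^{r-1}\Big(\frac{r-j}{r}-\nu(F_j)\Big)\ln\frac{\lambda_j}{\lambda_{j+1}}-O(1).$$

The coefficients are positive by (1). So the sequence is bounded, and a minimizer $P$ exists.

Put $\omega=1/|Pv|$ where $v\in F_0$, and $\omega=0$ elsewhere. Let $\bar v=Pv/|Pv|$ where $v\in F_0$, and $\bar v=0$ elsewhere. Differentiating $\Psi(e^{tZ}P)$ at $t=0$ gives $\mathbb E[\bar v^\top Z\bar v]=0$ for every symmetric traceless map $Z$ of $F_0$. Hence $\mathbb E[\bar v\bar v^\top]$ is $\mu(F_0)/r$ times the identity of $F_0$.

Each $f\in\mathcal W$ satisfies $\omega f=\langle\theta,\bar v\rangle$ for some $\theta\in F_0$. Therefore $\|\omega f\|_\infty\le|\theta|$ and

$$|\theta|^2/W\le\mathbb E(\omega f)^2\le|\theta|\,\mathbb E|\omega f|.\qquad\square$$

Fix this $\omega$, which does not depend on $s$, and put $\eta=1/(4\ell)$.

A *restriction* $\rho$ assigns signs to a partial selection, called its support. We write $|\rho|$ for the size of the support and $1_\rho$ for the indicator that $\xi$ agrees with $\rho$. For $A\in\{A_0,\dots,A_R\}$ and $|\rho|\le d$, the entries of $1_\rho A$ lie in $\mathcal W$. Define

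$$H_U=\mathbb E[\omega\,1_\rho\,A\,\chi_U],\qquad H=H_\emptyset\succeq0 .$$

Let $U$ be a nonempty partial selection in rows not used by $\rho$. We call $U$ *light* for $(A,\rho)$ if $-\eta^{|U|}H\preceq H_U\preceq\eta^{|U|}H$, and *heavy* otherwise.

**Lemma 5** *For each such $(A,\rho)$ and each $t\ge1$, at most $(\ell^6/16)^t$ partial selections of size $t$ are heavy.*

*Proof* Choose $u_1,\dots,u_r$ with $u_i^\top Hu_j=\delta_{ij}$, where $r=\operatorname{rank}H\le\ell$. A vector in $\ker H$ is annihilated by $\omega1_\rho A$ at every point, and so by every $H_U$. Hence a heavy $U$ of size $t$ satisfies $\sum_{i,j}(u_i^\top H_Uu_j)^2>\eta^{2t}$.

The number $u_i^\top H_Uu_j$ is the Fourier coefficient $\hat f_{ij}(U)$ of $f_{ij}=\omega1_\rho\,u_i^\top Au_j$. Since $A\succeq0$, we have $\mathbb E|f_{ij}|\le\mathbb E(f_{ii}+f_{jj})/2=1$. Lemma 4 gives $\|f_{ij}\|_\infty\le W$.

The hypercontractive inequality [18, Chap. 9] states that, for real $f$ on the cube and $0\le\tau\le1$,

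$$\sum_U\tau^{|U|}\hat f(U)^2\le\big(\mathbb E|f|^{1+\tau}\big)^{2/(1+\tau)}.$$

For $\tau=1/\ln W$ we have $\mathbb E|f_{ij}|^{1+\tau}\le W^\tau=e$, so $\sum_{|U|=t}\hat f_{ij}(U)^2\le e^2(\ln W)^t$. The number of heavy sets of size $t$ is therefore at most

$$\ell^2e^2(\ln W)^t\eta^{-2t}\le(16e^2\ell^4\ln W)^t .$$

The claim follows for large $\ell$, because $\ln W\le13\ell\ln\ell$. $\square$

Call $\rho$ *stable* for $(A,s)$ if $|\rho|\le d$, its support lies in $s$, and no subset of $s$ is heavy for $(A,\rho)$.

**Lemma 6** *With probability at least $1-2/\ell$ over a uniform selection $s$, the following hold. The empty restriction is stable for $(A_0,s)$. For each $a\in[R]$ there is a set $\mathcal T_a$ of restrictions, all stable for $(A_a,s)$, with $\sum_{\rho\in\mathcal T_a}1_\rho=1$.*

*Proof* Fix $A$. A *chain* is a sequence $\emptyset=\rho_0,\rho_1,\dots,\rho_j$ in which $|\rho_{i-1}|\le d$ and $\rho_i$ extends $\rho_{i-1}$ by signs on a set that is heavy for $(A,\rho_{i-1})$. Its size is $|\rho_j|$. Chains are defined without reference to $s$.

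A chain of size $t$ is determined by a composition of $t$, the heavy sets, and $t$ signs. By Lemma 5 there are at most $2^t(\ell^6/16)^t2^t$ such chains. The support of each lies in $s$ with probability $N^{-t}$. So $s$ contains a chain of size $t$ with probability at most $(4\ell)^{-t}$.

It follows that $s$ contains a nonempty chain for $A_0$ with probability at most $1/\ell$. It contains a chain of size greater than $d$ for some $A_a$, $a\in[R]$, with probability at most $R\sum_{t>d}(4\ell)^{-t}\le1/\ell$.

Suppose that neither event occurs. To build $\mathcal T_a$, start from the empty restriction. While some current restriction has a heavy set inside $s$, replace it by all its extensions to that set. Each restriction created ends a chain inside $s$, so it has size at most $d$. The process stops, and it preserves $\sum_\rho1_\rho=1$. $\square$

**Lemma 7** *For at least half of the selections $s$ there is a function $w:X\to\mathbb R$ such that, for all $f\in\mathcal W$ and $K\subseteq[\ell]$,*

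$$\mathbb E[w\,\omega f\chi_{s_K}]=0\qquad\text{if }|K|\ge7d, \tag{2}$$

$$\big|\mathbb E[(w-1)\,\omega f\chi_{s_K}]\big|\le 2\ell^{-8d}\,\mathbb E|\omega f|. \tag{3}$$

*Proof* Let $\mathcal K$ be the span of the functions $\omega f\chi_U$, where $f\in\mathcal W$ and $U$ is a partial selection of size at most $\ell-7d$. This space does not depend on $s$, and

$$\dim\mathcal K\le W\sum_{j\ge7d}\binom{\ell}{j}N^{\ell-j}\le2W\ell^{-42d}N^\ell .$$

Let $\Pi$ be the orthogonal projection onto $\mathcal K$ in $L^2(X)$. The $N^\ell$ functions $\chi_s$ are orthonormal, so $\sum_s\|\Pi\chi_s\|_2^2\le\dim\mathcal K$. At least half of the selections therefore satisfy $\|\Pi\chi_s\|_2\le2\sqrt W\ell^{-21d}$. For such an $s$ put

$$w=\chi_s\cdot(\chi_s-\Pi\chi_s).$$

Then

$$\mathbb E[w\,\omega f\chi_{s_K}]=\big\langle\chi_s-\Pi\chi_s,\ \omega f\chi_{s_{[\ell]\setminus K}}\big\rangle .$$

If $|K|\ge7d$, the second argument lies in $\mathcal K$, which gives (2).

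Next, $\|w-1\|_2=\|\Pi\chi_s\|_2$, and Lemma 4 gives $\|\omega f\|_2\le\sqrt W\,\mathbb E|\omega f|$. Since $2W\ell^{-21d}=2\ell^{-8d}$, the Cauchy–Schwarz inequality gives (3). $\square$

*Proof of Theorem 2* Fix $s$ satisfying Lemmas 6 and 7. For $f:X\to\mathbb R$ define

$$(\Phi f)(z)=\mathbb E[\,w\,\omega f\mid\xi_s=z\,].$$

If $q$ is a nonnegative $d$-junta and $|K|<7d$, then $q(1\pm z_K)$ are nonnegative $8d$-juntas. Hence

$$|D(qz_K)|\le D(q). \tag{4}$$

Let $\rho$ be stable for $(A,s)$, with support $s_I$. Then $1_\rho=q_\rho(\xi_s)$, where $q_\rho$ is the indicator of a subcube that fixes the coordinates in $I$. Fourier expansion on that subcube gives

$$\Phi(1_\rho A)=2^{|I|}\,q_\rho\sum_{K\subseteq[\ell]\setminus I}z_K\widetilde H_K,\qquad \widetilde H_K=\mathbb E[w\,\omega1_\rho A\chi_{s_K}].$$

By (2), only sets with $|K|<7d$ contribute. There are at most $\ell^{7d}$ of them.

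Put $\varepsilon=2\ell^{-8d}$. Apply (3) to the nonnegative functions $1_\rho\,u^\top Au\in\mathcal W$, for all vectors $u$. Together with stability, this gives

$$\widetilde H_\emptyset\succeq(1-\varepsilon)H,\qquad \pm\widetilde H_K\preceq(\eta^{|K|}+\varepsilon)H\quad(K\ne\emptyset).$$

We have $\sum_{K\neq\emptyset}\eta^{|K|}\le e^{1/4}-1<1/3$ and $\varepsilon\ell^{7d}\le1/3$. So (4) yields

$$D\big(\Phi(1_\rho A)\big)\succeq\tfrac13\,2^{|I|}D(q_\rho)\,H\succeq0. \tag{5}$$

For $A=A_0$ and the empty restriction, (5) says $D(\Phi1)\ge\mathbb E[\omega]/3>0$. Define

$$L(f)=D(\Phi f)/D(\Phi1).$$

Property (a) holds by definition. Property (b) follows by summing (5) over $\rho\in\mathcal T_a$.

For (c), note that $\Phi(q(\xi_s))=q\cdot\Phi1$. By (2), $\Phi1$ is a combination of monomials $z_K$ with $|K|<7d$. If $D(q)=0$, then (4) gives $D(qz_K)=0$ for each of them. $\square$

## 4 Semidefinite relaxations (Theorem 1(ii) and (iii))

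Level $r$ of the Lasserre hierarchy asks for a linear functional on the polynomials of degree at most $2r$ in the variables $y_{iC}$. It must map $1$ to $1$ and be nonnegative on squares. It must also vanish on the multiples, within this degree, of the equations and of $y_{iC}^2-y_{iC}$.

*Proof of Theorem 1(ii)* Take $N=1$ and the largest $\ell\equiv 3\pmod 6$ with $28\ell\le n$. There is only one selection, and we identify $\xi$ with $z$.

Reserve one machine for each ring and each padding triple, two for each vertex, and two for each edge. Place the triples of the site at $v$, by a fixed rule, on the machines of $v$ and of the edges pointing to $v$. The indicator $Y_{iC}(z)$ that machine $i$ receives $C$ is then a $3$-junta.

Substitute $Y_{iC}$ for $y_{iC}$ and apply the functional $D$ of Lemma 3, with $r=\lfloor k/3\rfloor=\Omega(n)$. Squares get nonnegative values, and $Y_{iC}^2=Y_{iC}$. Each equation of the LP holds identically, except for the missing terms $Y_{iC}$ with $p(C)>150$. These terms are violations, as in Lemma 2. By Lemma 3, $D$ vanishes on their products with polynomials of degree at most $3(2r-1)\le2k-3$. $\square$

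For part (iii) we use two known facts. The *psd rank* of a nonnegative matrix is the least $r$ for which its entries can be written as $\operatorname{tr}(P_iP'_j)$, with all $P_i$ and $P'_j$ positive semidefinite of order $r$.

- Suppose that some affine functions are nonnegative on a set described as in Definition 1 by one block of order $r$. Then the matrix of their values at finitely many points of the set has psd rank at most $r+1$. This is the factorization theorem, see [11, 17].
- Suppose that $f\ge0$ on $\{\pm1\}^\ell$ is not a sum of squares of polynomials of degree at most $k$. Consider the matrix with entries $f(\zeta_{s_1},\dots,\zeta_{s_\ell})$, indexed by $s_1<\dots<s_\ell$ in $[N]$ and $\zeta\in\{\pm1\}^N$. For $N\ge2\ell$ its psd rank is at least $c_f(N/\log N)^{k/4}$, where $c_f>0$ depends only on $f$. This follows from [17, Theorem 1.8].

*Proof of Theorem 1(iii)* We may assume that $\delta\le1$ and $c\ge3$. Fix $\ell$ so that $k>12c$ in Lemma 3, and take the largest $N$ with $28\ell N^3\le n$.

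In $I_s$, the number of overloaded triples of $y(\xi)$ is $h(\xi_s)$. Here $h$ is a sum of violations that does not depend on $s$ or $N$. By Lemma 1, $f=h-\delta$ is nonnegative. By Lemma 3, $D(f)=-\delta$, so $f$ is not a sum of squares of polynomials of degree at most $k$.

The points of $Q\cap\mathrm{clp}(\infty)$ that are supported on triples form a set described by one block of order $O(n^c)$. This set contains every $y(\xi)$. If the claim failed for every $I_s$, the first fact would give the matrix $f(\xi_s)$ psd rank $O(n^c)$.

Restrict this matrix to increasing $s$ and to matrices $\xi$ with identical rows. By the second fact its psd rank is $\Omega((n^{1/3}/\log n)^{k/4})$. This is a contradiction for large $n$. $\square$

## 5 Discussion

**Monotone linear programs** A *monotone linear program* for a Boolean function $F$ is a real system $Au\le b+Ba$, with $B$ entrywise nonnegative, that has a solution $u$ exactly for the inputs $a$ with $F(a)=1$. Its size is the number of inequalities. This is the feasibility form of the max-right gates of Oliveira and Pudlák [19], and it is closely related to the monotone separation complexity of Hrubeš [14]; see also [9].

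The model simulates monotone circuits and real monotone span programs, for which lifting theorems are known [8, 20]. Superpolynomial lower bounds for explicit functions were left open in [14, 19], and we are not aware of an earlier one.

Let the input $a$ be a set of triples from $[n]$, given by its incidence vector. Put $F_n(a)=1$ if the all-ones vector of $\mathbb F_2^n$ is a sum of triples in $a$. This function is monotone, and Gaussian elimination computes it in polynomial time.

**Theorem 3** *For large $n$ divisible by three, every monotone linear program for $F_n$ has size greater than $2^{n^{1/23}}$.*

*Proof* Suppose that a program of at most this size exists. Let $Q$ be the set of vectors $y$ supported on triples for which $Au\le b+By$ is solvable. Since $F_n$ accepts every partition into triples, $Q$ is an oblivious relaxation.

The proof of Theorem 1(i) gives $s$ and $y^*\in Q$ with $y^*\le a$, where $a$ is the set of triples of weight zero in $I_s$. As $B\ge0$, the program accepts $a$. By Lemma 1, however, there is a set of jobs of odd size that meets every triple of $a$ in an even number of jobs. So $F_n(a)=0$, a contradiction. $\square$

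**Relaxations that see the instance** Some restriction on the use of the processing times is necessary in Theorem 1. Once a hard instance is known, the single inequality $\sum_{C:\,p(C)>150}y_C\ge1$ rejects the target $150$. In particular, the theorem does not apply to algorithms that sort the jobs before writing the LP.

Limited dependence is harmless, because oblivious relaxations can be intersected. Part (i) still holds if the algorithm chooses, after seeing the instance, one of $2^{n^{1/24}}$ oblivious linear programs of size $2^{n^{1/24}}$. For example, the choice may depend on the multiplicities of the twelve job sizes.

**Large semidefinite blocks** We do not know whether Theorem 1(iii) holds with $\delta=0$. The count in Lemma 5 grows with the square of the order of a block, so our argument needs blocks that are small compared with $N$. Removing this restriction would call for a version of Theorem 2 that starts from a Lasserre solution.
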